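# Hardness of Calibrating a Single Penalty Weight for Joint Chance Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constrained control problems can be solved by charging a penalty once per unsafe trajectory and bisecting on its weight. We ask whether this extends to penalties that reflect the number or duration of violations, such as the per-step penalty from Boole's inequality. We consider all penalties that depend on the pattern of violations but not on when it starts. For each of them, except the one-time penalty, there is a fixed finite plant on which it is NP-hard to decide, given time-varying costs, whether some weight makes the exact minimizers of the penalized cost satisfy the constraint. We determine the exact risk gap at which this hardness ends. On a second fixed plant, with fixed time-invariant costs and the binary-encoded horizon as the only input, the problem is NEXP-hard.

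## I. Introduction

A common way to obtain a safe controller is to penalize unsafe behaviour and adjust the penalty weight until the closed loop is safe enough. When safety is required over a whole mission, the target of this adjustment is a joint chance constraint, which limits the probability that the state ever leaves a safe set.

Schmid, Fochesato, Li, Sutter and Lygeros [1] turn this procedure into an exact method. They record past violations in a binary state and charge the weight $\lambda$ once per unsafe trajectory. Safety is then monotone in $\lambda$ [1, Lemma 3.7], and a bisection around a Dynamic Programming (DP) recursion converges exponentially [1, Theorem 4.3]. For finite systems, the constrained problem can also be solved by linear programming [2].

The one-time penalty has a drawback: after a first violation, the controller has no incentive to return to the safe set. This and related behaviours are discussed in [1], [3]. The natural remedy is to charge every unsafe time-step, as in the method of Ono et al. [4] based on Boole's inequality. In [1, Section V], this penalty is combined with an exact evaluation of safety, which removes part of its conservatism. The weight is again found by bisection, and monotonicity is stated for both penalties in the example studied there.

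We show that in the worst case neither bisection nor any other efficient search can play this role, unless P = NP. Our results concern exact minimizers and shift-invariant penalties (Definition 2.1).

1. **Complexity threshold.** Let $\kappa$ be the supremum of the ratio between the penalties of two unsafe trajectories. We ask whether some weight gives risk at most $\delta$, or all weights give risk above $\delta'\in[\delta,1)$. This is decidable in polynomial time if $\delta'\ge\kappa\delta$. Otherwise it is NP-hard on a fixed plant with time-varying costs (Theorem 3.4). For the per-step penalty, separating 1% risk from 99% risk is hard on a plant with 111 states and two inputs.
2. **Uniqueness of the one-time penalty.** It is the only penalty in this class for which safety is always monotone in the weight. For every other one, feasibility can change $2^{N-3}$ times as the weight grows, where $N$ is the horizon (Corollary 3.5).
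3. **Hardness in the horizon alone.** For $\delta'<\kappa\delta$, there is a fixed plant with fixed time-invariant costs on which the problem is NEXP-hard, given only $N$ in binary (Theorem 4.2). It then has no algorithm polynomial in $N$ unless EXP = NEXP, although the joint chance constrained problem itself has one.

Reward design with many parameters is known to be NP-hard [5]. The closest result is due to Sugishita and Carvalho [6], who prove NP-completeness of bilevel linear and pricing problems with one upper-level variable. We share their idea of storing a certificate in the digits of that variable. Unlike in [6], our lower level is a fixed controlled Markov chain, and the penalty and the constraint measure the same violations. Balaji et al. [7] prove EXPTIME-completeness of finite-horizon DP when the system is part of the input and no weight is tuned. To our knowledge, neither the threshold nor the two hardness results on fixed plants were known.

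Several tools are borrowed. Lemma 3.2 uses the telescoping behind potential-based shaping [8]. Lemma 3.3 realizes a deformed cube with an exponential parametric path, as in [9], [10], through a squaring identity similar to that in [11]. Section IV uses the offset technique of [7], the stack encoding of [12], and the idea of encoding an instance in a size parameter [13].

**Notation.** A binary word is *nonzero*, written $v\neq0$, if it contains a one. The word consisting of $j$ ones is $1^j$. We write $\mathbb 1[\cdot]$ for an indicator and $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$. The facts from complexity theory that we use are stated in the Appendix.

## II. Preliminaries and Problem Formulation

**Markov Decision Processes.** A *plant* consists of finite state and input sets $\mathcal X$ and $\mathcal U$, a time-invariant rational transition kernel, a safe set $\mathcal A\subseteq\mathcal X$ and an initial state $x_0\in\mathcal A$. An *instance* adds a horizon $N$ and non-negative rational costs $\ell_{0:N}$. This is a special case of the setting of [1].

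Let $\Pi$ be the set of mixtures of the finitely many deterministic causal policies. These generate the same trajectory laws as stochastic causal policies [14]. The *violation word* of a trajectory is $v=v_1\cdots v_N$ with $v_k=\mathbb 1[x_k\notin\mathcal A]$. The cost and risk of $\pi\in\Pi$ are

$$
C^\pi=\mathbb E^\pi\Big[\ell_N(x_N)+\sum_{k=0}^{N-1}\ell_k(x_k,u_k)\Big],\qquad R^\pi=\mathbb P^\pi(v\ne0).
$$

The joint chance constrained problem is

$$
\min_{\pi\in\Pi}\ C^\pi\quad\text{subject to}\quad R^\pi\le\delta. \tag{1}
$$

After adding the binary state, (1) is a linear program of size polynomial in $N$ and the data [2].

**Penalties.** We consider the following class.

**Definition 2.1.** A *penalty* is a map $g$ from finite binary words to the non-negative rationals such that $g(v)>0$ exactly when $v\ne0$, $g(0v)=g(v0)=g(v)$, and $g(1)=1$. Its *spread* is

$$
\kappa=\sup_{v,v'\ne0}\frac{g(v')}{g(v)}\in[1,\infty].
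$$

The condition $g(1)=1$ is a normalization. The *one-time penalty* $g(v)=\mathbb 1[v\neq0]$ of [1] is the only penalty with $\kappa=1$. The *per-step penalty* $g(v)=\sum_kv_k$ of [4] has $\kappa=\infty$. Other examples are a capped count of unsafe steps, the number of exits from $\mathcal A$, and the length of the longest excursion.

Let $G^\pi=\mathbb E^\pi[g(v)]$. For $\lambda\ge0$, a policy is *$\lambda$-optimal* if it minimizes $C^\pi+\lambda G^\pi$ over $\Pi$. If $\pi$ is $\lambda$-optimal and $\pi'$ is $\lambda'$-optimal, adding the two optimality inequalities gives

$$
(\lambda'-\lambda)(G^{\pi'}-G^\pi)\le0. \tag{2}
$$

For the one-time penalty we have $G^\pi=R^\pi$, and (2) is the monotonicity used in [1].

**Problem Formulation.** Fix a penalty $g$ and rationals $0<\delta\le\delta'<1$. Call a weight $\lambda\ge0$ *good* if every $\lambda$-optimal policy has risk at most $\delta$. Call it *bad* if every $\lambda$-optimal policy has risk greater than $\delta'$. The *calibration problem* $\mathrm{CAL}(g,\delta,\delta')$ is to distinguish the following cases, given that one of them holds:

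- **Yes:** some weight is good.
- **No:** all weights are bad.

Hardness of this problem is independent of how ties between optimal policies are broken. It also covers methods that mix policies from different weights, since in the No case every such mixture has risk above $\delta'$.

## III. Calibration under Time-Varying Costs

In this section the costs $\ell_0,\dots,\ell_N$ are listed in the input. We first reduce safety to a comparison of two values in an unconstrained problem. We then make this comparison test a different solution of a combinatorial problem at each of exponentially many weights.

### A. Embedding Framework

Assume $\delta'<\kappa\delta$. We fix two rational distributions $\mu_+,\mu_-$ on words of length at most some $L$, and a rational $\zeta\in(0,1)$, such that

$$
\mathbb E_{\mu_+}[g]=\mathbb E_{\mu_-}[g],\qquad \mu_+(v\ne0)+\zeta\le\delta,\qquad \mu_-(v\ne0)-\zeta>\delta'. \tag{3}
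$$

To see that they exist, choose nonzero words $v,v'$ with $q=g(v)/g(v')<\delta/\delta'$, and a rational $m\in(\delta',1]$ with $mq<\delta$. Let $\mu_-$ draw $v$ with probability $m$, and let $\mu_+$ draw $v'$ with probability $mq$. Both draw the empty word otherwise. Then (3) holds for small $\zeta$.

**Definition 3.1.** A *core* consists of a finite set $\mathcal S$, a rational kernel $P(s'|s,u)$ on $\mathcal S$ with inputs $u\in\{\pm1\}$, a rational function $h:\mathcal S\to[0,1]$, and two states $s_+,s_-$ with $h(s_+)=h(s_-)$. Given costs $\ell_{1:N}$ on $\mathcal S$ and $\theta\ge0$, define

$$
\begin{aligned}
W_N(s)&=\ell_N(s)+\theta h(s),\\
W_k(s)&=\min_{u}\Big\{\ell_k(s,u)+\tfrac12\sum_{s'}P(s'|s,u)W_{k+1}(s')\Big\},
\end{aligned} \tag{4}
$$

and $D(\theta)=W_1(s_-)-W_1(s_+)$.

We embed a core in a plant with inputs $\{\pm1\}$. Its states are $x_0$, the core states, and *word states*. The word states are the word $1$, the empty word, and all suffixes of words in the supports of $\mu_\pm$. A state is unsafe exactly when it is a word that starts with a one. The transitions are as follows.

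- A word state moves to the word obtained by deleting its first letter. The empty word is absorbing.
- From $x_0$, the input $\pm1$ leads to $s_\pm$ with probability $\zeta$. Otherwise it leads to a word drawn from $\mu_\pm$.
- From $s\in\mathcal S$, the input $u$ leads to each $s'\in\mathcal S$ with probability $P(s'|s,u)/2$. It leads to the word $1$ with probability
$$
\psi(s,u)=\tfrac14\Big(1-h(s)+\tfrac12\sum_{s'}P(s'|s,u)h(s')\Big)\in\big[0,\tfrac38\big], \tag{5}
$$
and to the empty word with probability $\frac12-\psi(s,u)$.

Costs are zero outside $\mathcal S$. The plant depends on neither the horizon nor the costs.

**Lemma 3.2 (Embedding).** Let $N\ge L$ and $\lambda\ge0$. If $D(\lambda/4)>0$, then $\lambda$ is good. If $D(\lambda/4)<0$, then $\lambda$ is bad.

*Proof.* Put $\theta=\lambda/4$. A trajectory that enters the core is safe while it stays there and has at most one unsafe step afterwards. That step has penalty $g(1)=1$. The optimal penalized cost-to-go on $\mathcal S$ therefore satisfies $J_N=\ell_N$ and

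$$
J_k(s)=\min_u\Big\{\ell_k(s,u)+\lambda\psi(s,u)+\tfrac12\sum_{s'}P(s'|s,u)J_{k+1}(s')\Big\}.
$$

Let $\eta_N=0$ and $\eta_k=1+\eta_{k+1}/2$. Then

$$
J_k(s)=W_k(s)+\theta\big(\eta_k-h(s)\big).
$$

This holds for $k=N$, and follows for smaller $k$ by induction because the terms in $h(s')$ cancel against those in (5).

The best penalized cost with first input $\pm1$ is

$$
(1-\zeta)\lambda\,\mathbb E_{\mu_\pm}[g]+\zeta J_1(s_\pm).
$$

By (3) and $h(s_+)=h(s_-)$, the value for $-1$ minus the value for $+1$ is $\zeta D(\theta)$.

If $D(\theta)>0$, every $\lambda$-optimal policy starts with $+1$ almost surely, so its risk is at most $\mu_+(v\ne0)+\zeta\le\delta$. If $D(\theta)<0$, it starts with $-1$ almost surely, so its risk is at least $\mu_-(v\ne0)-\zeta>\delta'$. ∎

### B. Enumerating Input Sequences with One Weight

We use a core with eight states: $s_+$, $s_-$, and the pairs $(j,y)$ with $j\in\{-1,0,1\}$ and $y\in\{0,1\}$. From $s_+$, both inputs lead to $(0,0)$. From $s_-$, the input $u$ leads to $(u,0)$. From $(j,y)$, the input $u$ leads to $(j,1)$ with probability

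$$
f_u(y)=\frac12+\frac{u(1+y)}4,
$$

and to $(j,0)$ otherwise. Thus $j$ labels three copies of a two-state chain. Set $h(j,y)=y$ and $h(s_\pm)=0$.

Let $N=n+2$. For the process with kernel $P$, let $y_i$ be the second component at time $i+2$, so that $y_0=0$. Suppose the inputs $(u_2,\dots,u_{n+1})$ form a fixed sequence $\sigma\in\{\pm1\}^n$. Then $p_i=\mathbb E[y_i]$ satisfies $p_i=f_{\sigma_i}(p_{i-1})$. Write $p(\sigma)=p_n$.

The maps $f_{-1}$ and $f_{+1}$ are injective and send $[0,1]$ to the disjoint intervals $[0,\frac14]$ and $[\frac34,1]$. Hence the numbers $p(\sigma)$ are distinct. They are also integer multiples of $4^{-n}$.

Squaring $p_i-\frac12=\sigma_i(1+p_{i-1})/4$ removes the sign and gives

$$
p_i^2=p_i+\tfrac18p_{i-1}-\tfrac3{16}+\tfrac1{16}p_{i-1}^2 .
$$

Iterating from $p_0=0$, with $\gamma=\frac3{16}\sum_{i=1}^n16^{i-n}$, we obtain

$$
1-p_n+3\sum_{i=1}^{n-1}16^{i-n}p_i=(1-p_n)^2+\gamma. \tag{6}
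$$

The left side is an expected sum of state costs. Such costs can therefore place all $2^n$ input sequences on a parabola.

Given non-negative integers $a_1,\dots,a_n$, let

$$
S(\sigma)=\sum_{i=1}^na_i\sigma_i,\qquad \varepsilon=\frac{16^{-n}}{4(1+\sum_ia_i)}.
$$

Define the costs

$$
\begin{aligned}
\ell_1(s_-,u)&=\varepsilon/2,\\
\ell_{i+1}((j,y),u)&=2^i\big(3\cdot16^{i-1-n}\,y+\varepsilon a_i(1+ju)\big),\quad i=1,\dots,n,\\
\ell_N(j,y)&=2^{n+1}(1-y),
\end{aligned} \tag{7}
$$

and set all others to zero. They are non-negative and computable in polynomial time.

**Lemma 3.3 (Enumeration).** Under the costs (7), the following hold.

(a) For every $\lambda\ge0$ there is a $\sigma$ with $D(\lambda/4)\le\varepsilon(\frac12-|S(\sigma)|)$.

(b) For every $\sigma$, the weight $\lambda_\sigma=2^{n+4}(1-p(\sigma))$ satisfies $D(\lambda_\sigma/4)=\varepsilon(\frac12-|S(\sigma)|)$.

*Proof.* Put $\tau=2^{-n-3}\lambda$ and

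$$
Z=1-y_n+3\sum_{i=1}^{n-1}16^{i-n}y_i+\tau y_n .
$$

Recursion (4) weights time $k$ by $2^{1-k}$. Up to the common constant $\varepsilon\sum_i a_i$, it therefore minimizes the expectation of

$$
Z+\varepsilon j\sum_{i=1}^na_iu_{i+1}+\frac\varepsilon2|j|. \tag{8}
$$

Here $j=0$ when starting from $s_+$, while the controller chooses $j=\pm1$ when starting from $s_-$.

Consider first the minimization of $\mathbb E[Z]$ alone. Let $U_i(y)$ be its optimal cost-to-go from $y_i=y$, including the term in $y_i$, and let $\Delta_i=U_i(1)-U_i(0)$. Applying $u$ at $y_{i-1}=y$ gives the continuation value

$$
\tfrac12\big(U_i(0)+U_i(1)\big)+\tfrac14u(1+y)\Delta_i .
$$

A sign $\hat\sigma_i$ with $\hat\sigma_i\Delta_i\le0$ is thus optimal in both states. So the fixed sequence $\hat\sigma$ is optimal among all causal policies. Summing the one-step losses shows that any policy exceeds the optimum by

$$
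\sum_{i=1}^n\frac{|\Delta_i|}2\,\mathbb E\big[(1+y_{i-1})\,\mathbb 1[u_{i+1}\ne\hat\sigma_i]\big]. \tag{9}
$$

From $s_-$, the controller can choose $j$ with $jS(\hat\sigma)=-|S(\hat\sigma)|$ and then apply $\hat\sigma$. By (8), this proves (a).

For (b), let $\lambda=\lambda_\sigma$, so that $\tau=2(1-p(\sigma))$. By (6), a fixed sequence $\sigma'$ achieves

$$
\mathbb E[Z]=\big(p(\sigma')-p(\sigma)\big)^2+1-p(\sigma)^2+\gamma .
$$

Hence $\hat\sigma=\sigma$, and every other fixed sequence loses at least $16^{-n}$. By (9), flipping only the $i$th sign loses at most $|\Delta_i|$. Therefore $|\Delta_i|\ge16^{-n}$ for all $i$.

Now let an arbitrary policy deviate from $\sigma_i$ with probability $d_i$. By (9), it increases $\mathbb E[Z]$ by at least $\frac12 16^{-n}\sum_id_i$. It decreases the expected second term of (8) by at most

$$
2\varepsilon\sum_ia_id_i\le\tfrac1216^{-n}\sum_id_i .
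$$

Thus $\sigma$ is optimal in all three copies. Minimizing (8) over $j=\pm1$ and subtracting the value for $j=0$ gives (b). ∎

### C. Complexity Threshold

**Theorem 3.4 (Threshold).** Let $g$ be a penalty with spread $\kappa$, and let $0<\delta\le\delta'<1$ be rational.

(i) If $\delta'\ge\kappa\delta$, then $\mathrm{CAL}(g,\delta,\delta')$ is solvable in polynomial time, even when the plant is part of the input.

(ii) If $\delta'<\kappa\delta$, there is a fixed plant with two inputs on which $\mathrm{CAL}(g,\delta,\delta')$, with input $\ell_{0:N}$, is NP-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(N)}$ times a polynomial in the input length.

*Proof.* (i) Compute $R_{\min}=\min_\pi R^\pi$ by the maximum safety recursion [1, Section II], and answer Yes exactly when $R_{\min}\le\delta$. Every Yes instance passes this test.

Conversely, suppose $R_{\min}\le\delta$. Let $\underline g$ and $\overline g$ be the smallest and largest values of $g$ on nonzero words of length $N$. Every policy satisfies $\underline gR^\pi\le G^\pi\le\overline gR^\pi$. Since there are finitely many deterministic policies, for large $\lambda$ every $\lambda$-optimal policy $\pi$ minimizes $G^\pi$. Hence

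$$
R^\pi\le(\overline g/\underline g)R_{\min}\le\kappa\delta\le\delta',
$$

and the instance is not a No instance.

(ii) Embed the eight-state core. Given a Partition instance $a_1,\dots,a_n$, append zeros if necessary so that $N=n+2\ge L$, and use the costs (7).

If $S(\sigma)=0$ for some $\sigma$, then $\lambda_\sigma$ is good by Lemmas 3.3(b) and 3.2. Otherwise $|S(\sigma)|\ge1$ for all $\sigma$, and every weight is bad by Lemmas 3.3(a) and 3.2. Both claims follow from Fact A.1. ∎

Finding a good weight is also hard when one is known to exist. On these instances, the Partition problem is decided by evaluating $D$ at the weight that a search returns.

For the per-step penalty, (3) holds with $L=\lfloor1/\delta\rfloor+1$ and small $\zeta$ if $\mu_-$ always draws $1$, while $\mu_+$ draws $1^L$ with probability $1/L$ and the empty word otherwise. The plant then has $L+10$ states.

Both lower bounds in (ii) are tight for this penalty. Its DP recursion needs no additional state, so a Yes instance is certified by a deterministic Markov policy that has risk at most $\delta$ and satisfies the Bellman equations for some $\lambda\ge0$. For a given policy, the latter condition is a system of linear inequalities in $\lambda$. Hence the problem is in NP, and on a fixed plant it can be solved by checking $2^{O(N)}$ policies.

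**Corollary 3.5 (Failure of Monotonicity).** Let $\delta'<\kappa\delta$. On the plant of Theorem 3.4(ii), for every $N\ge\max\{L,4\}$, there are costs for which $2^{N-3}$ disjoint intervals each contain a good and a bad weight. In particular, the one-time penalty is the only penalty whose risk is non-increasing in $\lambda$ on all instances.

*Proof.* Take $a=(1,1,0,\dots,0)$. The $2^{n-1}$ intervals $f_{\sigma_n}\circ\dots\circ f_{\sigma_2}([0,1])$ are disjoint, and each contains $p(\sigma)$ for both values of $\sigma_1$. One value gives $S(\sigma)=0$ and the other gives $|S(\sigma)|=2$. Since $\lambda_\sigma$ is an injective affine function of $p(\sigma)$, Lemmas 3.2 and 3.3(b) prove the first claim.

If $\kappa>1$, this applies with $\delta'=\delta$ and gives a good weight that is smaller than a bad one. If $\kappa=1$, monotonicity follows from (2). ∎

One might instead tune a separate risk level for each time-step and solve

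$$
\min_{\pi\in\Pi}\ C^\pi\quad\text{subject to}\quad \mathbb P^\pi(x_k\notin\mathcal A)\le\delta_k,\quad k=1,\dots,N. \tag{10}
$$

Boole's inequality certifies safety when $\sum_k\delta_k\le\delta$. Searching over unrestricted levels is again hard.

**Proposition 3.6 (Stage-Wise Constraints).** For all rational $0<\delta\le\delta'<1$, there is a fixed plant on which it is NP-hard, given $\ell_{0:N}$, to distinguish the following cases.

- For some $\delta_{1:N}$, problem (10) is feasible and all its solutions have risk at most $\delta$.
- For all $\delta_{1:N}$, all solutions of (10) have risk greater than $\delta'$.

*Proof.* Use the per-step penalty and $L>1/\delta$. Let $\mu_+$ draw $1^L$ with probability $1/L$ and the empty word otherwise. Let $\mu_-$ be uniform on the words $0^i1$ with $0\le i<L$. Then (3) holds for small $\zeta$, and both distributions put a one in each of the first $L$ positions with probability $1/L$. Apply the reduction of Theorem 3.4.

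Suppose $S(\sigma)=0$. Let $\delta_k$ be the stage-wise violation probabilities of a $\lambda_\sigma$-optimal policy. Every solution of (10) has no larger cost and no larger expected penalty than this policy. It is therefore $\lambda_\sigma$-optimal and has risk at most $\delta$.

Now suppose $|S(\sigma)|\ge1$ for all $\sigma$, and assume that a solution of (10) plays $u_0=+1$ with positive probability. Let $p_i$ be the mean of $y_i$, conditional on this input and on being in the core at time $i+2$. The probability of staying in the core is $\frac12$ for every state and input, so

$$
|p_i-\tfrac12|\le\tfrac14(1+p_{i-1}).
$$

Replace this branch of the policy as follows. Draw independent signs with $\mathbb E[\sigma_i]=(4p_i-2)/(1+p_{i-1})$. Play $u_0=-1$, then $u_1=-\operatorname{sign}S(\sigma)$, and then the sequence $\sigma$.

By independence, the means $p_i$ are unchanged. By (5) and the choice of $\mu_\pm$, so are all stage-wise violation probabilities. By (8), the cost of the branch changes by $\zeta\varepsilon(\frac12-\mathbb E|S(\sigma)|)<0$, which contradicts optimality. Every solution therefore plays $u_0=-1$ and has risk above $\delta'$. ∎

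**Remark 3.7 (Dependence on the Horizon).** Take the per-step penalty and let the plant be part of the input. By the proof of Theorem 3.4(i), every sufficiently large weight attains a risk within a factor $N$ of the least risk among all $\lambda$-optimal policies, $\lambda\ge0$. Approximating this least risk within $(1-\eta)N$ is NP-hard for every fixed rational $\eta\in(0,1)$. Indeed, the choice $L=N$ and $\zeta=\eta/(2N)$ separates risk at most $1/N+\zeta$ from risk at least $1-\zeta$.

## IV. Calibration under Time-Invariant Costs

The reduction above stores its instance in the stage costs. We now fix all numerical data and vary only the horizon.

### A. Simulation of Programs

A *program* acts on registers $r\in\mathbb R^d$ and is a list of $M$ instructions. Each instruction is either $r\leftarrow Ar$ for a rational matrix $A$, or $r_q\leftarrow|r_q|$ for an index $q$. Let $F:\mathbb R^d\to\mathbb R^d$ be the result of one pass through the list. With auxiliary registers and a register holding the constant one, programs can evaluate rational affine maps, minima and maxima.

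**Lemma 4.1 (Simulation).** Fix a program and a rational $\bar r\in[-1,1]^d$, where $d\ge2$, and let $e_2$ be the second unit vector. There is a core with zero stage costs and a fixed terminal cost such that, for every $t\ge1$ and $N=Mt+1$, the value $D(\theta)$ is a positive multiple of the first coordinate of $F^t(\bar r+\theta e_2)$.

*Proof.* The states are triples $(j,i,b)$, with a level $j$ modulo $M$, a register index $i$ and a sign $b$. Set

$$
\ell_N(j,i,b)=\tfrac12(1+b\bar r_i),\qquad h(j,i,b)=\tfrac12\big(1+b\,\mathbb 1[i=2]\big).
$$

Let $s_+=(0,1,-1)$ and $s_-=(0,1,+1)$, so that $h(s_\pm)=\frac12$.

Let $r^m$ be the registers after $m$ instructions, executed cyclically from $r^0=\bar r+\theta e_2$. We choose the transitions so that

$$
W_{N-m}(m,i,b)=o_m+b\,\rho_m\,r^m_i, \tag{11}
$$

where $\rho_m>0$ and the offset $o_m$ do not depend on $(i,b)$. For $m=0$, this holds with $o_0=(1+\theta)/2$ and $\rho_0=\frac12$. For $j=1,\dots,M$, level $j$ moves to level $j-1$ and implements instruction $j$. We omit levels below.

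Suppose the instruction is $r\leftarrow Ar$. Choose a rational $K>0$ with $\sum_{i'}|A_{ii'}|\le K$ for all $i$. Under either input, $(i,b)$ moves to $(i',b\operatorname{sign}A_{ii'})$ with probability $|A_{ii'}|/K$. The remaining probability is split equally between $(1,+1)$ and $(1,-1)$. By (4), equation (11) is preserved with

$$
o_{m+1}=o_m/2,\qquad \rho_{m+1}=\rho_m/(2K).
$$

Suppose the instruction is $r_q\leftarrow|r_q|$. Under the input $u$:

- $(i,b)$ with $i\ne q$ moves to $(i,b)$ or $(q,u)$, each with probability $\frac12$;
- $(q,+1)$ moves to $(q,+1)$ or $(q,-1)$, each with probability $\frac12$;
- $(q,-1)$ moves to $(q,u)$.

The minimum over $u$ of the value at $(q,u)$ is $o_m-\rho_m|r_q^m|$. In all three cases, (11) is therefore preserved with

$$
o_{m+1}=o_m/2-\rho_m|r^m_q|/4,\qquad \rho_{m+1}=\rho_m/4 .
$$

Taking $m=Mt$ gives $D(\theta)=2\rho_{Mt}\,r_1^{Mt}$. ∎

### B. Hardness in the Horizon

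We let the weight supply the choices of a nondeterministic machine. Since the No case concerns all real weights, the program must also reject every weight that does not encode a valid sequence of choices.

**Theorem 4.2 (Fixed Data).** Let $g$ be a penalty, and let $0<\delta\le\delta'<1$ be rational with $\delta'<\kappa\delta$. There is a fixed plant with two inputs, zero stage costs and a fixed terminal cost on which $\mathrm{CAL}(g,\delta,\delta')$, with $N$ in binary as the only input, is NEXP-hard. Unless EXP = NEXP, it cannot be solved in time polynomial in $N$.

*Proof.* Let $\mathcal L$ be the NEXP-complete language of Fact A.2.

*The machine.* For a binary word $\xi$, let $t(\xi)$ be the integer with binary expansion $1\,\xi\,0^{c(|\xi|+1)}$, where $c$ is a constant. This map is injective and computable in polynomial time.

Consider a machine with finite control, two initially empty binary stacks, and an integer $I$ that is initially zero. In each step it reads one choice bit, updates its control state and stacks, and replaces $I$ by $I$, $2I$ or $2I+1$. It guesses a word $\xi$ and runs the nondeterministic acceptor for $\mathcal L$, keeping a copy of $\xi$. Upon acceptance, it writes $t(\xi)$ into $I$ and then idles in an accepting state. Other runs never enter that state.

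For $\xi\in\mathcal L$, some run completes these operations in $2^{O(|\xi|+1)}+O(c(|\xi|+1))$ steps, with implied constants independent of $c$. Choose $c$ so that this is at most $t(\xi)$, and so that $t(\xi)\ge L$ for all $\xi$. By injectivity,

$$
\xi\in\mathcal L\iff\text{after }t(\xi)\text{ steps, some run is accepting and has }I=t(\xi). \tag{12}
$$

*One step as a program.* Store the control state as a vector of indicators. Store a stack $\beta_1\cdots\beta_m$, top first, as

$$
x=\sum_{i=1}^m(2\beta_i+1)4^{-i}\in[0,1).
$$

Then $\operatorname{sat}(4x)$ indicates that the stack is non-empty, and $\beta=\operatorname{sat}(4x-2)$ is its top symbol. Popping gives $\operatorname{sat}(4x-2\beta-1)$, and pushing $\beta'$ gives $(x+2\beta'+1)/4$.

After $t$ steps, three further registers hold $\nu=2^{-t}$, $\chi=2^{-t}t$ and $\iota=2^{-t}I$. Their next values are $\nu/2$, $(\chi+\nu)/2$, and one of $\iota/2$, $\iota$ and $\iota+\nu/2$. All of these lie in $[0,1]$, because $I<2^t$.

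Suppose the choice bit is zero or one. The indicator of each row of the transition table is then a minimum of Boolean quantities and their complements. Each register is updated to the sum, over all rows, of the minimum of the row's indicator and the value in $[0,1]$ that the row prescribes. A fixed program thus performs one machine step exactly.

*Reading choices from the weight.* Let $z=r_2$ start at $\theta-1$, and let a register $\omega$ start at one. One pass of the full program consists of the following operations.

1. Compute the choice bit $\operatorname{sat}(4z)$.
2. Set $\omega\leftarrow\min\{\omega,|z|-\frac14\}$, and then $z\leftarrow4|z|-3$.
3. Perform one machine step with this choice bit.
4. Set $r_1\leftarrow\min\{\omega,\ r_{\rm acc}-\frac12,\ \frac\nu2-|\iota-\chi|\}$, where $r_{\rm acc}$ indicates the accepting state.

The initial registers have the form required by Lemma 4.1. Consider the output $r_1$ after $t=t(\xi)$ passes.

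Suppose $\xi\notin\mathcal L$, and let $\theta\ge0$ be arbitrary. If $\omega<0$, then $r_1<0$. Otherwise $|z|\ge\frac14$ held at the start of every pass, so all choice bits were Boolean and the simulation was exact. By (12), either $r_{\rm acc}=0$ or $|\iota-\chi|\ge\nu$. Again $r_1<0$.

Suppose $\xi\in\mathcal L$, and take the choices of a run as in (12). The map $z\mapsto4|z|-3$ sends each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Choosing preimages backwards gives an initial $z\in[-1,1]$ whose orbit lies in the first interval whenever the required choice is zero, and in the second whenever it is one. For $\theta=z+1$, we obtain $\omega\ge\frac14$, $r_{\rm acc}=1$ and $\iota=\chi$. Hence $r_1>0$.

*The reduction.* Embed the core given by Lemma 4.1. The plant and costs do not depend on $\xi$. By Lemma 3.2, the horizon $N=Mt(\xi)+1$ is a Yes instance if $\xi\in\mathcal L$, and a No instance otherwise. This proves NEXP-hardness. Since $N=2^{O(|\xi|+1)}$, an algorithm polynomial in $N$ would place $\mathcal L$ in EXP. ∎

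For the per-step penalty, the certificate described after Theorem 3.4 can be checked in time polynomial in $N$. In that case the problem of Theorem 4.2 is NEXP-complete.

## V. Numerical Example

We illustrate Section III with the per-step penalty, $N=L=5$, $\zeta=0.01$ and $a=(1,1,0)$. The distribution $\mu_-$ always draws $1$, and $\mu_+$ draws $11111$ with probability $\frac15$. The plant has 15 states.

By (5), a trajectory that enters the core and follows $\sigma$ becomes unsafe with probability $\frac{15}{32}+\frac{p(\sigma)}{64}$. Lemma 3.3 then gives the following values, with safety $1-R^\pi$ rounded to three decimals.

| $\lambda_\sigma$ | $\sigma$ | $64\,p(\sigma)$ | $u_0$ | Safety |
|---|---|---|---|---|
| 2 | $(+,+,+)$ | 63 | $-1$ | 0.005 |
| 6 | $(-,+,+)$ | 61 | $+1$ | 0.797 |
| 26 | $(-,-,+)$ | 51 | $-1$ | 0.005 |
| 30 | $(+,-,+)$ | 49 | $+1$ | 0.797 |
| 98 | $(+,-,-)$ | 15 | $+1$ | 0.797 |
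| 102 | $(-,-,-)$ | 13 | $-1$ | 0.005 |
| 122 | $(-,+,-)$ | 3 | $+1$ | 0.797 |
| 126 | $(+,+,-)$ | 1 | $-1$ | 0.005 |

The expected number of unsafe steps decreases down the table, as (2) requires. Safety nevertheless oscillates, because the first input decides whether those steps are concentrated on a fifth of the trajectories or spread over nearly all of them.

## VI. Conclusions and future works

The monotonicity behind the algorithm of [1] characterizes the one-time penalty within the class of Definition 2.1. For every other penalty in this class, calibrating a single weight is hard even on a fixed plant, and the spread of the penalty gives the exact threshold for approximation.

Long excursions can still be discouraged. A per-step charge with a fixed weight can be included in the stage costs, while only the one-time penalty is tuned. The method of [1] then applies unchanged.

Our lower bounds are worst-case statements about exact minimizers, and the constructions use value differences that are exponentially small in the horizon. They do not contradict the numerical results of [1]. It remains open whether calibration is tractable for structured systems, such as linear dynamics with log-concave noise and a convex safe set.

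## VII. Appendix

### A. Complexity theory

Hardness refers to polynomial-time many-one reductions whose outputs are always Yes or No instances. EXP and NEXP are the classes of languages decidable in deterministic and nondeterministic time $2^{\mathrm{poly}(n)}$, respectively. The Exponential Time Hypothesis states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

**Fact A.1.** Partition asks whether given non-negative integers $a_1,\dots,a_n$ admit signs with $\sum_i a_i\sigma_i=0$. It is NP-complete [15]. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(n)}$ times a polynomial in the input length.

The second statement follows from the sparsification lemma [16] and the standard reductions from 3-SAT through Subset Sum [15], [17]. These produce a number of integers that is linear in the number of variables and clauses.

**Fact A.2.** There is an NEXP-complete language that a nondeterministic machine with two binary stacks accepts in time $2^{O(n)}$.

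To obtain one, pad any NEXP-complete language [18] polynomially, and store the two halves of a Turing tape on the stacks.
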